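# Solution of systems of linear equations in polynomial rings in softly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a system of $n$ linear equations whose coefficients are dense polynomials in $r\ge2$ variables, over a field or over the integers, and whose leading minor of order $n$ is nonzero. We show that all the minors in Cramer's formula can be computed at a cost equal, up to logarithmic factors, to the worst-case length of the answer. The algorithm is Las Vegas for $r\ge2$, and it has a deterministic form for $r\ge4$. Classical matrix multiplication suffices. For a square system this saves a factor $n^2$ over the modular form of Malaschonok's one-pass method. It saves a factor $n^{\omega-2}$ over evaluation combined with the fastest univariate solvers, where $\omega$ is the exponent of matrix multiplication.

## 1. Introduction

Let
$$
\sum_{j=1}^{m-1}a_{ij}\xi_j=a_{im},\qquad i=1,\dots,n,\qquad 2\le n<m, \tag{1}
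$$
be a system over a commutative domain $\mathbf R$, with extended matrix $A^*=(a_{ij})$. Let $A$ be the matrix of its first $n$ columns and put $\delta=\det A$. Let $\delta_{ij}$ be the determinant of $A$ after column $i$ has been replaced by column $j$ of $A^*$. If $\delta\ne0$, the solution is
$$
\xi_i=\Big(\delta_{im}-\sum_{j=n+1}^{m-1}\delta_{ij}\xi_j\Big)\Big/\delta,\qquad i=1,\dots,n.
$$
As in [1], to *solve* (1) means to compute $\delta$ and all $\delta_{ij}$ with $i\le n<j\le m$.

We study the polynomial rings considered in [1]. Every $a_{ij}$ is a polynomial in $x_1,\dots,x_r$ of degree at most $p\ge1$ in each variable, stored densely. The minors $\delta_{ij}$ then have
$$
S=n(m-n)(np+1)^r
$$
coefficients in all. We use two measures of cost.

1. For $\mathbf R=K[x_1,\dots,x_r]$, with $K$ a field, we count arithmetic operations and zero tests in $K$. We assume that distinct elements of $K$ can be listed. Small finite fields are allowed.
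2. For $\mathbf R=\mathbb Z[x_1,\dots,x_r]$, with input coefficients of absolute value less than $2^l$, $l\ge1$, we count bit operations.

The notation $\tilde O$ hides a fixed power of $\log S$, or of $\log(Sl)$ in the second case. All hidden constants are absolute; in particular they do not depend on $r$. A Las Vegas algorithm makes random choices and always returns the correct answer.

**Theorem 1.** *Let $\mathbf R=K[x_1,\dots,x_r]$ and $\delta\ne0$.*

*(a) For $r\ge2$, a Las Vegas algorithm solves (1) in an expected number of $\tilde O(S)$ operations.*

*(b) For $r\ge4$, a deterministic algorithm solves (1) in $\tilde O(S)$ operations.*

**Theorem 2.** *Let $\mathbf R=\mathbb Z[x_1,\dots,x_r]$ and $\delta\ne0$. Then (1) can be solved in $\tilde O(Snl)$ bit operations, in expectation by a Las Vegas algorithm for $r\ge2$, and deterministically for $r\ge4$.*

No genericity is assumed, and the smaller corner minors may vanish. The algorithms detect the case $\delta=0$.

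Section 2 compares these bounds with earlier ones. Sections 3–6 describe the algorithms, and Sections 7 and 8 evaluate them in the two rings. The lemmas are proved in the Appendix.

## 2. Known algorithms

In this section $m=n+1$ and $r$ is fixed.

Malaschonok [1] compared the algorithms of Dodgson and Bareiss with his forward and back-up method and his one-pass method. All four take $\Theta(n^3)$ ring operations. The one-pass method has the smallest constant, so it is the best of them for modular computation. The count of moduli in [1] adds the numbers of evaluation points for the separate variables. Dense minors require their product $(np+1)^r$, and we use this count below.

The number of ring operations was later reduced to $O(n^\omega)$, with exact divisions [2], and recently without divisions by Villard [3]. For one variable, high-order lifting [4] gives the solution and the determinant in $\tilde O(n^\omega p)$ field operations. Deterministic algorithms with this cost are given in [5, 6]. Evaluating the other $r-1$ variables gives the fourth line of the table, in which logarithmic factors are omitted.

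| Method | $K[x_1,\dots,x_r]$ | $\mathbb Z[x_1,\dots,x_r]$ |
|---|---|---|
| Methods of [1], classical arithmetic | $n^{2r+3}p^{2r}$ | $n^{2r+5}p^{2r}l^2$ |
| Methods of [1], modular | $n^{r+3}p^r$ | $n^{r+4}p^rl$ |
| Methods of [2, 3], modular | $n^{r+\omega}p^r$ | $n^{r+\omega+1}p^rl$ |
| Evaluation and [4, 5, 6] | $n^{r+\omega-1}p^r$ | $n^{r+\omega}p^rl$ |
| **Theorems 1 and 2** ($r\ge2$) | $n^{r+1}p^r$ | $n^{r+2}p^rl$ |
| Length of the answer | $n^{r+1}p^r$ | $n^{r+2}p^rl$ |

With the recent bound $\omega\le9/4$ [7, 8], the fourth line exceeds the length of the answer by about $n^{1/4}$. Lifting in all variables at once leads to rectangular matrix products (see [9]). These can reduce the excess, but we know of no published bound that removes it.

The closest earlier work is [3]. It repeatedly halves the block size of a Krylov sequence, doubles its length, and keeps the terms exact as polynomials in a homotopy parameter. That scheme builds on the doubling of Keller-Gehrig [10] and the block projections of Kaltofen and Villard [11]. Section 3 adapts it to a bivariate determinant.

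For the whole solution vector, the homotopy parameter would cost an extra factor $n$. Sections 4–6 do without it. They continue the solution together with a few auxiliary sequences, chosen so that short linear relations exist for the given matrix. The main new step is the deterministic construction of these sequences in Section 6.

We use the standard softly linear algorithms for polynomial multiplication, Taylor shift, evaluation, interpolation and Chinese remaindering [12]. A matrix power series of order $h$ with invertible constant term is inverted to precision $d$ in $\tilde O(h^3d)$ operations.

Until Section 7 we assume a list $Q$ of $3200n^2p^2$ distinct elements of $K$, and write $Q_k$ for its first $k$ members. In Sections 3–6 we also take $n$ to be a power of two. For this we extend $A$ by an identity block and the other columns by zeros, which preserves the required minors.

## 3. Algorithm for the determinant

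**Proposition 1.** *If $A\in K[z,y]^{n\times n}$ has degree at most $p$ in each variable, then $\det A$ can be computed deterministically in $\tilde O(n^3p^2)$ operations.*

We use the transition step of [3, Sections 2 and 4] in the following form.

**Lemma 1.** *Let $\Gamma$ be a square matrix of order $hd$ over $K[t]/(t^T)$. Let $H(z)=\sum_{k\ge0}X\Gamma^kYz^k$ be an $h\times h$ series with*
$$
H\equiv z^{d-1}I\pmod{t,\ z^{2d-1}}. \tag{2}
$$
*From $H\bmod z^{2d}$ one can compute $H\bmod z^{4d}$ in $\tilde O(h^3dT)$ operations. If $h=1$, one also obtains $\det(I-z\Gamma)$.*

*Proof of Proposition 1.* Put $q=2p$. Let $C$ be the $n\times n$ matrix with ones just below the diagonal and zeros elsewhere, and define
$$
G=I-z^qC-tz^pA(z,y),\qquad H=z^{q-1}G^{-1}=\sum_{k\ge0}H_kz^k.
$$
The coefficient of $t^n$ in $\det G$ is $(-z^p)^n\det A$.

In the expansion of $G^{-1}$, each factor $t$ brings at least $z^p$ and at most degree $p$ in $y$. Hence
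$$
\deg_tH_k\le k/p,\qquad \deg_yH_k\le k. \tag{3}
$$
Let $\Gamma$ be the block companion matrix of $G$, of order $nq$. It satisfies $\det(I-z\Gamma)=\det G$ and maps $(H_k,\dots,H_{k+q-1})$ to $(H_{k+1},\dots,H_{k+q})$. Thus every submatrix of $H$ has the form $\sum X\Gamma^kYz^k$.

For $f=1,2,4,\dots,n$, put $h=n/f$ and $d=qf$. Let $H^{(f)}$ be the submatrix of $H$ in rows $f,2f,\dots,hf$ and columns $1,f+1,\dots,(h-1)f+1$. Then $H^{(2f)}$ is a submatrix of $H^{(f)}$. At $t=0$, the entry $(i,j)$ of $H^{(f)}$ is $z^{(i-j+1)d-1}$ for $i\ge j$ and zero otherwise. So (2) holds.

We obtain $H^{(1)}\bmod z^{2q}$ from
$$
G^{-1}\equiv I+z^qC+tz^pA+t^2z^qA(0,y)^2\pmod{z^{q+1}}.
$$
Given $H^{(f)}\bmod z^{2d}$, apply Lemma 1 with $T=8f$ at each point $y\in Q_{4d}$. By (3), interpolation gives $H^{(f)}\bmod z^{4d}$ exactly, and this contains the input for the next step. The step costs $\tilde O(h^3d^2f)=\tilde O(n^3p^2)$.

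At $f=n$ the lemma gives the values of $\det G$. Its degree is at most $n$ in $t$ and at most $np$ in $y$, so a last interpolation recovers it. ∎

## 4. Doubling algorithm

Let $b$ be one column of $A^*$. In Sections 4–6 the number of variables is $\nu=2$ or $\nu=4$, and $\delta\ne0$ is already known. We compute the vector $\delta A^{-1}b$ of Cramer minors. Put
$$
s=\nu-1,\qquad e=\nu p+1,\qquad N=ne .
$$

### Reduction to a recurrence

Evaluate $\delta$ on a grid of side $np+1$ to find a point where it is nonzero. Move the origin to this point, and multiply $A$ and $b$ on the left by $A(0)^{-1}$. Then substitute $x_1=z$ and $x_{i+1}=zy_i$ for $i=1,\dots,s$. The matrix becomes
$$
A=I-\sum_{j=1}^{e}M_j(y)z^j,\qquad \deg M_j\le j,
$$
where degrees in $y$ are total degrees.

Write $A^{-1}b=\sum_{k\ge0}u_k(y)z^k$. Then $\deg u_k\le k$. Since $\deg_zb<e$, the sequence $u=(u_k)$ satisfies
$$
v_k=\sum_{j=1}^eM_j(y)\,v_{k-j},\qquad k\ge e. \tag{4}
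$$
The Cramer minors have total degree at most $\nu np<N$. It therefore suffices to compute $u_0,\dots,u_{N-1}$, multiply by the transformed $\delta$ modulo $z^N$, and undo the substitutions. Apart from the computation of the $u_k$, all this costs $\tilde O(nN^\nu)$.

A solution of (4) is determined by its *initial state* $(v_0,\dots,v_{e-1})$. A *helper* is a solution whose initial state is a constant vector in $K^N$. Helpers also satisfy $\deg v_k\le k$.

### Continuation at a point

Fix a point $y=\eta\in K^s$. The solutions of the specialized recurrence form a space $V$ of dimension $N$. The shift $\sigma:(v_k)\mapsto(v_{k+1})$ acts on $V$. For a finite list $U$ of solutions put
$$
\mathcal K_d(U)=\operatorname{span}\{\sigma^jv:\ v\in U,\ 0\le j<d\},\qquad \rho_d(U)=\dim\mathcal K_d(U).
$$
Call $U$ *$d$-closed* if $\rho_{d+1}(U)=\rho_d(U)$.

**Lemma 2.** *Let $d\ge e$, and suppose the first $2d$ terms of each of the $h$ members of $U$ are given. In $\tilde O((n+h)h^2d)$ operations one can deterministically compute $\rho_1(U),\dots,\rho_{d+1}(U)$. If $U$ is $d$-closed, one can compute the first $4d$ terms of its members within the same bound.*

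**Lemma 3.** *If $U$ is not $2D$-closed, then some $v\in U$ satisfies $\rho_D(U,\sigma^Dv)=\rho_D(U)+D$.*

### The levels

The algorithm runs through the levels $D=e,2e,4e,\dots,N$. Each helper is assigned to one level. The list $U_D$ consists of $u$ and all helpers of levels at least $D$. Thus $U_{2D}\subseteq U_D$. We shall always have
$$
|U_D|=O(N/D). \tag{5}
$$

**Start.** Compute the first $4e$ terms of $U_e$. The generating series of a helper with initial polynomial $w=\sum_{k<e}v_kz^k$ is $A^{-1}(Aw\bmod z^e)$. Evaluation at $(4e)^s$ points, series inversion and interpolation therefore take $\tilde O(n^3e^\nu)$ operations.

**Level $D$.** The first $4D$ terms of $U_D$ are known as polynomials in $y$. Evaluate them at a set of test points. At each point apply Lemma 2 with $d=2D$. Call the point *good* if $U_D$ is $2D$-closed there.

At a good point we obtain the first $8D$ terms. These terms have degree less than $8D$ in $y$. If there are enough good points to interpolate them, do so and pass to level $2D$.

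By (5), one application of Lemma 2 costs
$$
\tilde O(nN^2/D). \tag{6}
$$
Every term produced is correct, whatever the helpers are. It remains to choose them so that enough points are good.

## 5. Random choice of the helpers

Here $\nu=2$, so there is one parameter $y$. The next lemma is a form of the known fact that generic block projections give balanced relations (compare [11, Section 2]).

**Lemma 4.** *Fix a point and a list $U\subset V$, and let $k=N/D$. If $v_1,\dots,v_k\in V$ maximize $\rho_D(U,v_1,\dots,v_k)$, then the list $(U,v_1,\dots,v_k)$ is $2D$-closed.*

Assign $N/D$ helpers to each level $D$, drawing all entries of their initial states independently and uniformly from $Q$. Then (5) holds. Use $Q_{8D}$ as the test points of level $D$. If any test point is not good, draw new helpers and start again.

**Proposition 2.** *For $\nu=2$ this algorithm computes $u_0,\dots,u_{N-1}$ in an expected number of $\tilde O(nN^2)$ operations.*

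*Proof.* Fix a level $D$, one of its test points, and the helpers of larger levels. The number $\rho_D(U_D)$ is the rank of a matrix with $N$ rows. Its entries are constants or linear forms in the initial states of the helpers of level $D$.

The maximal rank is attained wherever a certain nonzero minor, of degree at most $N$, does not vanish. By the Schwartz–Zippel lemma and Lemma 4, the point is good with probability at least $1-N/|Q|$.

There are fewer than $16N$ tests in all, and $|Q|\ge32N^2$. A run therefore succeeds with probability at least $1/2$.

By (6), the tests of one level cost $\tilde O(nN^2)$. Evaluation and interpolation involve $O(nN)$ polynomials of degree $O(D)$, and stay within this bound. So does the start. There are $O(\log n)$ levels. ∎

## 6. Deterministic choice of the helpers

Here $\nu=4$, so $y=(y_1,y_2,y_3)$. We begin with no helpers and add one whenever a level fails. The analysis uses a standard bound on losses of rank.

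**Lemma 5.** *Let $F(t)$ be a matrix with polynomial entries of degree at most $g$ and with rank $R$ over $K(t)$. Then*
$$
\sum_{\tau\in K}\big(R-\operatorname{rank}F(\tau)\big)\le Rg .
$$

### Test points

The *lines* of level $D$ are obtained by fixing $y_1,y_2\in Q_{16D}$. There are $256D^2$ of them. The test points on a line are those with $y_3\in Q_{16N}$. A line *fails* if it has fewer than $8D$ good test points. The level *fails* if more than $64D^2$ lines fail.

If the level does not fail, at least $8D$ values of $y_1$ each have at least $8D$ lines that do not fail. We can then interpolate successively in $y_3$, $y_2$ and $y_1$, and go to the next level.

### Witnesses

Suppose that level $D$ fails, and write $U=U_D$. Form the matrix whose columns are the initial states of $\sigma^jv$, for $v\in U$ and $j<D$. It has $N$ rows, and its entries have degree less than $D+e\le2D$. Its rank at a point $\beta$ is $\rho_D(U(\beta))$. Let $R_\ell(U)$ be the rank over $K(y_3)$ of its restriction to the line $\ell$.

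By Lemma 5, at most $8N$ points of $\ell$ have rank at most $R_\ell(U)-D/4$. At least $8N\ge8D$ test points therefore have larger rank. If $\ell$ fails, one of these is not good.

On each failing line, choose a test point $\beta$ with the largest $\rho_D$ among those that are not good. Call it the *witness* of the line. It satisfies
$$
\rho_D(U(\beta))>R_\ell(U)-D/4. \tag{7}
$$
The algorithm does not need to know $R_\ell(U)$. Let $B$ be the set of witnesses, so that $|B|>64D^2$.

### The new helper

For $\beta\in B$ and an initial state $v\in K^N$, define the gain
$$
\gamma_\beta(v)=\rho_D(U(\beta),v)-\rho_D(U(\beta)),
$$
where $v$ is continued by the recurrence at $\beta$. The gain is the rank of $v,\sigma v,\dots,\sigma^{D-1}v$ modulo $\mathcal K_D(U(\beta))$. It is thus the rank of a matrix with $D$ columns that depends linearly on $v$.

By Lemma 3, there is a state $v_\beta$ with $\gamma_\beta(v_\beta)=D$. We find one by trying the shift by $D$ of each member of $U(\beta)$, using Lemma 2 with $d=D$.

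We merge these states along a binary tree of depth $\lambda=\lceil\log_2|B|\rceil$ whose leaves are the witnesses. Suppose the two children of a node have sets of witnesses $B',B''$ and states $v',v''$. Give the node the state $v'+cv''$, where $c\in Q_{4\lambda}$ maximizes
$$
\sum_{\beta\in B'\cup B''}\gamma_\beta(v'+cv'').
$$

For each $\beta$, the rank of the corresponding matrix over $K(c)$ is at least $\max(\gamma_\beta(v'),\gamma_\beta(v''))$. Indeed, the minors for $v'$ and $v''$ occur as the extreme coefficients of its minors. By Lemma 5, the average loss of rank over $c\in Q_{4\lambda}$ is at most $D/(4\lambda)$. The chosen sum is therefore at least
$$
\sum_{\beta\in B'}\gamma_\beta(v')+\sum_{\beta\in B''}\gamma_\beta(v'')-|B'\cup B''|\frac{D}{4\lambda}.
$$
Each witness lies below at most $\lambda$ internal nodes. Hence the state $v$ at the root satisfies
$$
\sum_{\beta\in B}\gamma_\beta(v)\ge\tfrac34D|B|. \tag{8}
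$$
Add the helper with initial state $v$ to level $D$, keep all earlier helpers, and return to the start.

**Proposition 3.** *For $\nu=4$ this algorithm computes $u_0,\dots,u_{N-1}$ deterministically in $\tilde O(nN^4)$ operations.*

*Proof.* We first bound the number of failures. For each level consider
$$
\Phi_D=\sum_\ell R_\ell(U_D),\qquad 0\le\Phi_D\le256D^2N,
$$
where the sum is over the lines of that level. Lists only grow, so $\Phi_D$ never decreases.

When level $D$ fails, (7) shows that the rank on a line with witness $\beta$ increases by at least $\gamma_\beta(v)-D/4$. By (8), $\Phi_D$ increases by at least $|B|D/2>32D^3$. Level $D$ therefore fails at most $8N/D$ times. Summing over the levels at least $D$ gives
$$
|U_D|\le1+16N/D,
$$
which is (5).

A run that reaches level $D$ either finishes or fails at a level at least $D$. So level $D$ is executed at most $1+16N/D$ times. One execution has the following costs.

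- There are $O(D^2N)$ tests. By (6) they cost $\tilde O(nN^3D)$.
- The known terms and the matrices $M_j$ consist of $O(nN)$ polynomials of degree $O(D)$. Evaluation at the test points and the later interpolation cost $\tilde O(nN^2D^2)$.
- Finding the states $v_\beta$ takes $O(D^2\cdot N/D)$ applications of Lemma 2, at a total cost of $\tilde O(nN^3)$.
- Merging takes $\tilde O(D^2)$ evaluations of a gain. Each needs $2D$ terms of the recurrence at a witness, at cost $O(n^2eD)=O(nND)$, and one application of Lemma 2.

Since $D\le N$, the sum is $\tilde O(nN^3D)$. All executions of one level thus cost $\tilde O(nN^4)$, and there are $O(\log n)$ levels. The start is executed $O(n)$ times, at a total cost of $\tilde O(n^4e^4)=\tilde O(N^4)$. ∎

## 7. Evaluation in the ring $K[x_1,\dots,x_r]$

*Proof of Theorem 1.* If $K$ has too few elements to supply $Q$, pass to the smallest extension that has enough. Its degree is $O(\log(np))$, so the cost of an operation grows by a polylogarithmic factor. In case (a), a defining polynomial is found by random trials. In case (b), exhaustive search takes $\tilde O(|Q|^2)=\tilde O(n^4p^4)$ operations, which is within $\tilde O(S)$.

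We remove variables one at a time. In a problem with $j$ variables, substitute $np+1$ values for $x_j$, solve the resulting problems, and interpolate. For the determinant, or for one column of minors, the evaluation and interpolation cost
$$
\tilde O\big(n^2(p+1)^{j-1}(np+1)+n(np+1)^j\big)=\tilde O\big(n(np+1)^j\big).
$$
There are $(np+1)^{r-j}$ problems with $j$ variables. Each depth of the recursion therefore costs $\tilde O(n(np+1)^r)$, and the number of depths is at most $r\le\log_2S$.

First compute $\delta$ in this way, stopping at two variables and using Proposition 1. The total cost is $\tilde O(n(np+1)^r)$.

Next treat each of the last $m-n$ columns of $A^*$. Stop at $\nu=2$ variables in case (a), and at $\nu=4$ in case (b). Now the substituted values must keep the determinant nonzero. At each node of the recursion, evaluate its known determinant at $2np+1$ values of $x_j$. At most $np$ of them make it identically zero, so we can keep $np+1$ suitable values. Different nodes may keep different values.

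By Section 4 and Proposition 2 or 3, each of the $(np+1)^{r-\nu}$ final problems costs $\tilde O(n(np+1)^\nu)$. Summing over these problems and over the columns gives $\tilde O(S)$. ∎

Writing the answer already takes $S$ steps, so the bound is optimal up to its logarithmic factor.

## 8. Evaluation in the ring $\mathbb Z[x_1,\dots,x_r]$, modular case

*Proof of Theorem 2.* Every coefficient of a minor has absolute value at most
$$
n!\,\big((p+1)^r2^l\big)^n\le2^L
$$
for an integer $L=\tilde O(nl)$. Find the first $2L+1$ primes exceeding $3200n^2p^2$. They have size $\tilde O(n^2p^2+L)$ and can be found by a sieve. The product of any $L+1$ of them exceeds $2^{L+1}$.

Compute $\delta$ modulo $L+1$ of these primes as in Section 7, and reconstruct it. A fixed nonzero coefficient of $\delta$ is divisible by at most $L$ primes. We can therefore choose $L+1$ primes modulo which $\delta$ is nonzero. Apply Theorem 1 for each of them and reconstruct the minors.

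The modular solutions cost $\tilde O(SL)$ bit operations. The input has $nm(p+1)^r\le4S$ coefficients and the output has $O(S)$. Fast reduction and Chinese remaindering cost $\tilde O(L)$ per coefficient. The total is $\tilde O(Snl)$. ∎

This bound is also optimal up to logarithmic factors, at least for $l>2\log_2(nS)$. The product of the $S$ coefficients of the $\delta_{ij}$ and one coefficient of $\delta$ is a nonzero polynomial in the input coefficients. Its degree in each of them is at most $S+1\le nS$. So it is nonzero at some integer point with coordinates in $[0,nS]$. Multiplying this input by $2^{\lfloor l/2\rfloor}$ gives an admissible system whose $S$ output coefficients each have at least $n\lfloor l/2\rfloor$ bits.

## Conclusion

For dense polynomial coefficients in two or more variables, a system with $\delta\ne0$ can be solved at essentially the cost of writing down Cramer's formula. Faster matrix multiplication could change this cost only by logarithmic factors.

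Two cases remain open here. For $r=2$ and $r=3$ our algorithm needs random choices. For $r=1$, and in particular for the ring $\mathbb Z[x]$, we obtain no improvement.

## Appendix: Foundation of the algorithms

**Proof of Lemma 1** (following [3]). Write $H=\sum H_kz^k$. By (2), the block Hankel matrix $\mathcal H=(H_{i+j})_{0\le i,j<d}$ is the block reversal matrix modulo $t$. It is therefore invertible, and there is a unique $c(z)=I+c_1z+\dots+c_dz^d$ with
$$
\sum_{j=0}^dH_{i+d-j}c_j=0,\qquad 0\le i<d. \tag{9}
$$
To solve this system modulo $t^T$, solve it to half the precision, subtract the product with $\mathcal H$, and solve for the remaining half. At precision one the solution is a permutation of the right side. A product with $\mathcal H$ is a product of $h\times h$ polynomial matrices of degree $O(d)$ in $z$. The total cost is $\tilde O(h^3dT)$.

The matrix $\mathcal H$ is the product of the square matrix with block rows $X\Gamma^i$ and the square matrix with block columns $\Gamma^jY$, for $0\le i,j<d$. Both factors are invertible. Thus (9) gives
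$$
\sum_{j=0}^d\Gamma^{d-j}Yc_j=0,
$$
so (9) holds for every $i\ge0$. Consequently $H=(Hc\bmod z^d)\,c^{-1}$, which we expand to precision $4d$.

If $h=1$, then $\Gamma$ is the companion matrix of $z^dc(1/z)$ in the basis $Y,\Gamma Y,\dots,\Gamma^{d-1}Y$. Hence $c=\det(I-z\Gamma)$. ∎

**Proof of Lemma 2.** We use the following result on approximant bases [13, 14]. Assign integers $d_1,\dots,d_k$ to the coordinates of $K[z]^k$, and define the weight of a vector by $\operatorname{wt}g=\max_i(\deg g^{(i)}+d_i)$. Let $F$ be a polynomial matrix with $k$ columns and at most $k$ rows. Then a basis $g_1,\dots,g_k$ of
$$
\{g:\ Fg\equiv0\bmod z^L\}
$$
can be computed deterministically in $\tilde O(k^3L)$ operations. It has degree at most $L$ and is *reduced*, meaning that
$$
\operatorname{wt}\Big(\sum_i\lambda_ig_i\Big)=\max_i(\deg\lambda_i+\operatorname{wt}g_i)
$$
for all $\lambda_i\in K[z]$. We apply this to a few rows at a time and discard vectors of large weight, an idea used in [15].

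Let $U(z)$ be the $n\times h$ matrix of generating series, and let $U^{[\mu]}$ consist of its first $\mu$ rows. Define
$$
\mathcal M_\mu=\{(a,c)\in K[z]^h\times K[z]^\mu:\ U^{[\mu]}a\equiv c\bmod z^{2d}\},
$$
with weight $\max(\deg a,\,1+\deg c)$. A *short basis* is a reduced family $g_i=(a_i,c_i)\in\mathcal M_\mu$, $i=1,\dots,\kappa$, of weights at most $d$, that generates every element of weight at most $d$.

Any short basis has $\kappa<2h$. Indeed, the elements $z^jg_i$ with $0\le j\le d$ are linearly independent over $K$ and have weight at most $2d$. An element of such weight is determined by its component $a$. Therefore $\kappa(d+1)\le h(2d+1)$.

For $\mu=0$ the unit vectors form a short basis. Suppose we have one for $\mathcal M_\mu$, and let $U'$ be the next block of at most $h$ rows. Compute a reduced approximant basis of order $2d$ for
$$
(U'a_1,\dots,U'a_\kappa,\ -I),
$$
with coordinate weights $(\operatorname{wt}g_1,\dots,\operatorname{wt}g_\kappa,1,\dots,1)$.

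The map $(\lambda,c')\mapsto(\sum\lambda_ig_i,c')$ sends these approximants into the new module and preserves weights. Its image contains every element of weight at most $d$. The images of the basis vectors of weight at most $d$ thus form a new short basis.

We store only the components $a_i$ and the weights. A block then costs $\tilde O(h^3d)$, and there are $\lceil n/h\rceil$ blocks.

Now consider the short basis of $\mathcal M_n$. Let $k\le d$ and $\deg a\le k$, and put $w(z)=z^ka(1/z)$. If $v_1,\dots,v_h$ are the members of $U$, the coefficient of $z^{k+i}$ in $U(z)a$ is term $i$ of the solution
$$
\sum_{j=1}^hw_j(\sigma)v_j .
$$
The vector $a$ belongs to an element $(a,c)$ of weight at most $k$ exactly when the first $2d-k$ of these terms vanish. Since $2d-k\ge e$, this holds exactly when the solution is zero. In that case $U(z)a=c$ is an exact identity. Counting these relations gives
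$$
\rho_{k+1}(U)=h(k+1)-\sum_{i=1}^\kappa\max(0,\ k+1-\operatorname{wt}g_i),\qquad 0\le k\le d.
$$
In particular $\rho_{d+1}-\rho_d=h-\kappa$.

If $U$ is $d$-closed, then $P=(a_1,\dots,a_h)$ is square, and $U(z)P$ is a polynomial matrix of degree less than $d$. We claim that $P(0)$ is invertible.

Suppose $P(0)\lambda=0$ with $\lambda\in K^h$. Then $g=\sum\lambda_ig_i$ is divisible by $z$, because its two components satisfy an exact identity. The element $g/z$ lies in $\mathcal M_n$ and has weight at most $d$, so it is a polynomial combination of the $g_i$. Independence forces the constant vector $\lambda$ to be divisible by $z$, and hence $\lambda=0$.

Finally,
$$
U(z)=\big(U(z)P\bmod z^d\big)P^{-1}.
$$
Expansion to precision $4d$ costs $\tilde O((n+h)h^2d)$. ∎

**Proof of Lemma 3.** Some $v\in U$ has $\sigma^{2D}v\notin\mathcal K_{2D}(U)$. Then $\sigma^jv\notin\mathcal K_j(U)$ for every $j\le2D$, since otherwise applying $\sigma^{2D-j}$ gives a contradiction.

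For $D\le j<2D$, the space $\mathcal K_j(U)$ contains $\mathcal K_D(U)$ and $\sigma^Dv,\dots,\sigma^{j-1}v$. So $\sigma^Dv,\dots,\sigma^{2D-1}v$ are independent modulo $\mathcal K_D(U)$. ∎

**Proof of Lemma 4.** Let $R$ be the maximum, and suppose the list is not $2D$-closed. Lemma 3 gives $v_{k+1}\in V$ with
$$
\rho_D(U,v_1,\dots,v_{k+1})=R+D.
$$
Removing any one $v_i$ leaves a value at most $R$. Hence each $\mathcal K_D(v_i)$ has dimension $D$ and meets the sum of the other spaces only in zero. This gives $\dim V\ge(k+1)D>N$, a contradiction. ∎

**Proof of Lemma 5.** Take a nonzero minor of order $R$. Its degree is at most $Rg$. If $\operatorname{rank}F(\tau)=R-j$, constant column operations make at least $j$ columns of the corresponding submatrix divisible by $t-\tau$. So the minor vanishes to order at least $j$ at $\tau$. Summing the orders proves the bound. ∎
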